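# The exact rate of Bayesian level set estimation with Voronoi priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bayes estimate of a density level set on the unit square, when the prior charges step functions on a Poisson–Voronoi tessellation. Over positive α-Hölder densities with margin exponent κ ≤ 1/α, its maximal risk for the measure of the symmetric difference has exact order $(\log n/n)^{\alpha\kappa/((\alpha+1)(\kappa+2))}$. This holds for 1/2 ≤ α ≤ 1 with the Gaussian Markov weights of Gayraud and Rousseau, and for 0 < α ≤ 1 with independent weights. A histogram achieves $n^{-\alpha\kappa/(2\alpha+2)}$, so the Bayes estimate loses a power of $n$. For Lipschitz densities and κ = 1, the exponent is 1/6 instead of 1/4. In Hausdorff distance the worst-case exponent is then at most 1/8, again instead of 1/4. The cause is a rigidity of Voronoi tessellations: for suitable densities, a good approximation with a nucleus in a certain fixed disc needs many times more tiles than the best one without.

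**Key words:** Bayesian nonparametric estimation, level sets, rates of convergence, spatial adaptation, Voronoi tessellation.

**AMS subject classification.** Primary: 62G20, 62C10; Secondary: 62G07, 60D05.

## 1 Introduction

Let $X^{(n)}=(X_1,\dots,X_n)$ be a sample from an unknown density $f_0$ on $E=[0,1]^2$, and let $\lambda>0$ be given. The object to be estimated is

$$G_\lambda(f_0)=\{z\in E: f_0(z)\ge\lambda\},$$

whose connected components are the clusters of Hartigan (1975). Frequentist rates for this problem are well understood. Tsybakov (1997) obtained minimax rates with local excess masses, Rigollet and Vert (2009) with plug-in rules, and Singh, Scott and Nowak (2009) treated adaptation in Hausdorff distance.

Gayraud and Rousseau, in the working paper hereafter called GR, proposed a Bayesian method. A point process generates a Voronoi tessellation, the density is constant on each tile, and a point belongs to the estimate when its posterior probability of lying in the level set is at least 1/2. Priors of this kind go back to Green (1995) and Heikkinen and Arjas (1998). They are also used in seismic tomography (Bodin and Sambridge, 2009), where their attraction is that the data decide where the tiles should be small. GR proved consistency. This leaves the question of whether the method recovers a contour as accurately as the data allow.

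Later work suggests that it might. Gayraud and Rousseau (2005) derived upper bounds for Bayesian level set estimates from posterior concentration. Li and Ghosal (2021) obtained level set rates for series priors from contraction in supremum norm. In dimension one, Ročková and Rousseau (2021) proved that tree priors and repulsive partition priors adapt to local smoothness, whereas hierarchical Gaussian priors with a global smoothing parameter do not. Pyeon, Lim and Jeong (2026) proved oracle rates for priors on shape-regular triangulations. We know of no earlier optimality or suboptimality result for level sets under a Voronoi prior.

We show that the answer is negative, and we determine the loss exactly. A global $L^2$ rate $\varepsilon_n$ and a margin exponent κ give the bound $\varepsilon_n^{2\kappa/(\kappa+2)}$ for the symmetric difference, by Markov's inequality. This bound looks wasteful, because it allows the whole $L^2$ error to sit along the contour. Theorem 1 shows that for planar Poisson–Voronoi priors it is attained, logarithm included, over the Hölder classes described in the abstract. Theorem 2 gives polynomial lower bounds in Hausdorff distance and supremum norm.

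The main step is geometric. A Voronoi tessellation can reproduce thin parallel stripes only if its nuclei are aligned across them, so one nucleus forces a whole row. If the stripes end on a parabola, one row forces many rows. We connect such patterns in a tree that fills a fixed fraction of the square. One nucleus near the root then multiplies the number of tiles required. The posterior prefers to leave a disc of fixed radius empty, and it cannot follow a contour inside that disc.

The propagation of vertices through thin regions is familiar for exact conforming triangulations, see Bishop (2016). The exact fitting of Voronoi diagrams to planar patterns is studied by Aloupis et al. (2013). Here we need a lower bound that holds for all $L^2$ approximations and loses only a constant factor over an unbounded number of scales.

Section 2 defines the prior and the estimate. The results are stated in Section 3 and discussed in Section 4. Section 5 contains the proofs, apart from one geometric lemma, which is proved in the appendix.

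## 2 Definition of the Bayesian estimate

### 2.1 Construction of the prior

We write μ for Lebesgue measure, $\|\cdot\|$ for the norm of $L^2(E)$, $B(z,r)$ for an open disc, and $[f]_\alpha=\sup_{z\ne z'}|f(z)-f(z')|/|z-z'|^\alpha$.

Let $\xi=(\xi_1,\dots,\xi_K)$ be distinct points of $E$, called nuclei. Let $u_\xi(z)$ be the distance from $z$ to ξ, and let $N_\xi(z)$ be a nearest nucleus. The tiles are the convex polygons $V_i=\{z\in E:|z-\xi_i|=u_\xi(z)\}$. A *Voronoi function on ξ* is a function that is constant on the interior of each tile. The prior π draws $K$, then ξ, then weights $\theta\in\mathbb R^K$, and returns

$$f=\frac{\sum_i e^{\theta_i}\mathbb 1_{V_i}}{\sum_i e^{\theta_i}\mu(V_i)}.$$

In our two examples, ξ is a Poisson process conditioned on $K\ge3$. Its intensity is integrable, bounded away from zero and independent of $n$.

* **Gaussian Markov weights (GR).** Write $i\sim j$ when $V_i$ and $V_j$ share an edge, put $d_{ij}=|\xi_i-\xi_j|$, and fix $\gamma>0$. Then $\theta_1=0$ and
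$$\pi(\theta_2,\dots,\theta_K\mid\xi)\propto\exp\Big\{-\gamma\sum_{i<j,\ i\sim j}\frac{(\theta_i-\theta_j)^2}{d_{ij}}\Big\}.\tag{1}$$
* **Independent weights.** The $\theta_i$ are i.i.d. with a positive continuous density on $\mathbb R$.

### 2.2 Loss function and Bayes estimate

The loss is $L(G,G')=\mu(G\triangle G')$. As shown in GR, the associated Bayes estimate is

$$\hat G_\lambda=\{z\in E:\pi(f(z)\ge\lambda\mid X^{(n)})\ge1/2\}.$$

We also use the Hausdorff distance $d_H$. Probability and expectation under $f_0$ are denoted by $\mathbb P_0$ and $\mathbb E_0$, and posterior expectation by $\mathbb E^\pi$.

## 3 Main results

Let $0<\alpha\le1$, $0<\kappa\le1/\alpha$ and $M\ge\max(1,\lambda)$. Let $\mathcal F(\alpha,\kappa,M)$ be the set of densities such that

$$M^{-1}\le f_0\le M,\qquad [f_0]_\alpha\le M,\tag{2}$$

$$\mu\{|f_0-\lambda|\le t\}\le Mt^\kappa\quad\text{for all }t>0.\tag{3}$$

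For the Hausdorff distance we require the density to cross the level. Let $\mathcal R(\alpha,M)$ consist of those $f_0\in\mathcal F(\alpha,1/\alpha,M)$ with the following property: if $0<t\le1/M$ and $|f_0(z)-\lambda|\le t$, then within distance $Mt^{1/\alpha}$ of $z$ there is a point where $f_0\ge\lambda+t$ and a point where $f_0\le\lambda-t$.

We make three assumptions on the prior, in which the $c_i$ are positive constants.

**C1** $\pi(K=k)\ge e^{-c_1k\log k}$ for $k\ge3$, and $\pi(K\ge k)\le e^{-c_2k\log k}$ for large $k$.

**C2** Given $K=k$, ξ has a density on $E^k$ that is at least $c_3^k$.

**C3(α)** For every $A>0$ there is $c_4$ with the following property. If $0<\eta\le1/2$, the $k\ge3$ nuclei are at mutual distances at least η, and $\|\varphi\|_\infty+[\varphi]_\alpha\le A$, then

$$\pi\Big(\max_i|\theta_i-\theta_1-\varphi(\xi_i)+\varphi(\xi_1)|\le\eta\ \Big|\ \xi\Big)\ge\eta^{c_4k}.$$

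The prior of GR satisfies them for $1/2\le\alpha\le1$, and the prior with independent weights for $0<\alpha\le1$ (Section 4.1). Put

$$\bar f=\min(f,2M),\qquad \varepsilon_n=(\log n/n)^{\alpha/(2\alpha+2)}.$$

We begin with the posterior distribution. The next result follows the method of Ghosal, Ghosh and van der Vaart (2000).

**Proposition 1** *Assume C1, C2 and C3(α). There are $H\ge1$ and $n_0$, depending only on π, α and $M$, such that the following holds for $n\ge n_0$. Let $f_0$ satisfy (2), let $n^{1/3}\le m\le n$, and put $\varepsilon^2=m\log n/n$. Suppose that some $\zeta\subset E$, with $3\le\#\zeta\le m$ and mutual distances at least $1/n$, satisfies $\|f_0-f_0\circ N_\zeta\|\le\varepsilon$. Then*

$$\mathbb E_0\,\pi\big(K>Hm\ \text{ or }\ \|\bar f-f_0\|^2>H\varepsilon^2\ \big|\ X^{(n)}\big)\le\frac H{n\varepsilon^2}.$$

Taking a square grid for ζ shows that $\bar f$ contracts in $L^2$ at rate $\varepsilon_n$, which is the usual rate up to a logarithm. Level sets behave differently.

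**Theorem 1** *Let $0<\alpha\le1$, $0<\kappa\le1/\alpha$ and $\lambda>0$, and assume C1, C2 and C3(α). There is $M_0=M_0(\alpha,\kappa,\lambda)$ such that, for every $M\ge M_0$, there are $c,C>0$ with*

$$c\Big(\frac{\log n}n\Big)^{\frac{\alpha\kappa}{(\alpha+1)(\kappa+2)}}\le\sup_{f_0\in\mathcal F(\alpha,\kappa,M)}\mathbb E_0L\big(\hat G_\lambda,G_\lambda(f_0)\big)\le C\Big(\frac{\log n}n\Big)^{\frac{\alpha\kappa}{(\alpha+1)(\kappa+2)}}$$

*for all large $n$.*

**Theorem 2** *Under the same assumptions with $\kappa=1/\alpha$, put $\delta_n=(\log n/n)^{\alpha/(2(\alpha+1)^2)}$. There are $c>0$ and densities $f_0=f_{0,n}\in\mathcal R(\alpha,M_0)$ such that*

$$\mathbb P_0\big(d_H(\hat G_\lambda,G_\lambda(f_0))\ge c\delta_n\big)\to1,\qquad \mathbb E_0\,\pi\big(\|f-f_0\|_\infty\ge c\delta_n^\alpha\mid X^{(n)}\big)\to1.$$

Both lower bounds rest on the following deterministic result.

**Proposition 2** *Let $0<\alpha\le1$. There are a point $z_*=(x_*,y_*)$ and $r>0$, with $B(z_*,2r)\subset E$, for which the following holds. Put $J=[x_*-r,x_*+r]$ and $\Sigma=J\times[0,1]$. For every $A\ge1$ there is $b>0$ such that, for all large $m$ and with $\varepsilon=bm^{-\alpha/2}$, there are a function $g$ on $E$ and a set $\zeta\subset E$ with these properties.*

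*(i) $[g]_\alpha\le2$, $g=0$ on Σ, and $\|g\|_\infty\to0$ as $m\to\infty$.*

*(ii) $3\le\#\zeta\le m$, the points of ζ are at mutual distances at least $1/m$, and $\|g-g\circ N_\zeta\|\le\varepsilon$. Moreover $\|\rho-\rho\circ N_\zeta\|_\infty\le[\rho]_\alpha\varepsilon$ for every α-Hölder function ρ of the first coordinate that takes a single value outside $J$.*

*(iii) If $F$ is a Voronoi function on ξ, with $\#\xi\le Am$ and $\int_{E\setminus\Sigma}(F-g)^2\le A\varepsilon^2$, then ξ has no point in $B(z_*,2r)$.*

Every α-Hölder function can be approximated within ε by $O(\varepsilon^{-2/\alpha})$ square tiles. Proposition 2 exhibits rigidity at this same order of complexity, and this is why the two bounds in Theorem 1 match.

## 4 Remarks

### 4.1 Generality of conditions C1–C3

For the Poisson process, C1 follows from Stirling's formula and C2 from the lower bound on the intensity. The upper bound in C1 corresponds to the tail condition under which GR prove consistency.

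For independent weights, the event $\max_i|\theta_i-\varphi(\xi_i)|\le\eta/2$ has probability at least $(c\eta)^k$. This gives C3(α) for every α.

For (1), the normalising factor is $(\gamma/\pi)^{(k-1)/2}\mathcal T^{1/2}$, where π is here the number and $\mathcal T$ is the determinant of the reduced Laplacian with edge weights $1/d_{ij}\ge2^{-1/2}$. The neighbour graph is connected, so the matrix-tree theorem gives $\mathcal T\ge2^{-(k-1)/2}$. On the event in C3(α), and for $\alpha\ge1/2$,

$$(\theta_i-\theta_j)^2/d_{ij}\le2A^2d_{ij}^{2\alpha-1}+8d_{ij}\le C.$$

The graph is planar, so it has at most $3k$ edges. The event has volume $(2\eta)^{k-1}$, and C3(α) follows.

### 4.2 Comparison with a histogram

Threshold at λ a histogram with bins of side $h\asymp n^{-1/(2\alpha+2)}$. By Bernstein's inequality, a point with $|f_0-\lambda|\ge C2^ih^\alpha$ is misclassified with probability at most $2e^{-c4^i}$. Summing over $i\ge0$ with (3) gives a risk $O(h^{\alpha\kappa})$ on $\mathcal F(\alpha,\kappa,M)$. This is the minimax order found by Rigollet and Vert (2009) for classes of this type.

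With $h\asymp(\log n/n)^{1/(2\alpha+2)}$, the uniform error is $O_P(h^\alpha)$, so the Hausdorff error on $\mathcal R(\alpha,M)$ is $O_P(h)$. Ignoring logarithms, the worst-case exponents of $1/n$ are as follows.

| Loss | Histogram | Voronoi prior | Case α = κ = 1 |
|---|---|---|---|
| Symmetric difference | $\frac{\alpha\kappa}{2\alpha+2}$ | exactly $\frac{\alpha\kappa}{(\alpha+1)(\kappa+2)}$ | 1/4 against 1/6 |
| Hausdorff distance | $\frac1{2\alpha+2}$ | at most $\frac\alpha{2(\alpha+1)^2}$ | 1/4 against at most 1/8 |
| Supremum norm | $\frac\alpha{2\alpha+2}$ | at most $\frac{\alpha^2}{2(\alpha+1)^2}$ | 1/4 against at most 1/8 |

### 4.3 Failure of spatial adaptation

Take $\kappa=1$. The densities that give the lower bound in Theorem 1 are then uniformly Lipschitz on the fixed band Σ, and they stay below $\lambda-c$ outside it. For these densities a histogram of mesh $n^{-1/4}$ has risk $O(n^{-1/4})$, whatever α is. The Bayes estimate has risk of order $(\log n/n)^{\alpha/(3\alpha+3)}$. Its accuracy is therefore governed by roughness at a fixed distance from the contour. With independent weights, the exponent tends to zero with α.

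### 4.4 Limits of the results

The unfavourable densities depend on $n$, as is usual for maximal risks, and our constants are too poor to say anything about practical sample sizes. We do not cover the weights (1) when $\alpha<1/2$, or priors on $K$ with heavier tails than C1 allows.

Theorem 2 is only a lower bound. By (4) and (5) below, a disc of radius $s$ on which $|f_0-\lambda|\ge s^\alpha$ can be half misclassified only if $s=O_P(\delta_n)$. We have not excluded larger Hausdorff errors caused by sets of very small area.

## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

We use the following observation twice. For $z\notin\xi$ interior to a tile, let $v(z)$ be the unit vector pointing from $z$ to its nucleus. On $\{u_\xi>s\}$ define

$$S_s(z)=z+sv(z).$$

This map preserves each tile. Polar coordinates about the nuclei show that it is one-to-one with Jacobian $1-s/u_\xi(z)$. Every Voronoi function $F$ on ξ satisfies $F\circ S_s=F$.

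### 5.1 Proof of Proposition 1

*1. Prior mass.* Write $\zeta=(\zeta_1,\dots,\zeta_k)$ and $\eta=n^{-4/\alpha}$. Consider the event that $K=k$, that $|\xi_i-\zeta_i|\le\eta$ for all $i$, and that the event in C3(α) holds with $\varphi=\log f_0$. By C1–C3 it has prior probability at least $e^{-Cn\varepsilon^2}$.

On this event, the points that are nearest to $\zeta_i$ in ζ and to $\xi_j$ in ξ, with $j\ne i$, lie in a strip of width $C\eta/|\zeta_i-\zeta_j|\le Cn^{-3}$. These strips have total area at most $C/n$. Also, $f$ is proportional to a function whose value on $V_i$ is within a factor $e^{\eta}$ of $f_0(\xi_i)$. Hence $c\le f\le C$ and $\|f-f_0\|\le C\varepsilon$, so that $\int f_0\log(f_0/f)$ and $\int f_0\log^2(f_0/f)$ are at most $C\varepsilon^2$.

Jensen's and Chebyshev's inequalities, as in Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000), now give

$$\int\prod_{i=1}^n\frac f{f_0}(X_i)\,d\pi(f)\ge e^{-C_1n\varepsilon^2}$$

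with probability at least $1-C/(n\varepsilon^2)$. Since $m\ge n^{1/3}$, C1 provides $H_1$ such that $\pi(K>H_1m)\le e^{-(C_1+1)n\varepsilon^2}$.

*2. Upper brackets.* Let $K\le H_1m$. By Euler's formula, the tiles can be cut into at most $Cm$ triangles. For each triangle, round the vertices to $n^{-3}\mathbb Z^2$, take the $2n^{-3}$-neighbourhood of the rounded triangle, and round the value of $\bar f$ up to a multiple of $2Mn^{-3}$. Let $f^U$ be the maximum of the resulting multiples of indicators. For large $n$,

$$\bar f\le f^U\le2M\ \text{ a.e.},\qquad\int(f^U-\bar f)\le1/n,$$

and there are at most $e^{C_2n\varepsilon^2}$ possible functions $f^U$.

*3. Tests.* Suppose also that $\|\bar f-f_0\|^2>H\varepsilon^2$. Put $\psi=f^U/f_0-1$ and $\Delta=\int\psi^2f_0$. Then $|\psi|\le2M^2$ and $\Delta\ge H\varepsilon^2/(4M)$.

Let $f'=f+f^U-\bar f\ge f$. Since $f^U=\min(f',2M)$, we have $\psi(f'-f_0)\ge\psi^2f_0$ pointwise. Therefore $\Delta'=\int\psi(f'-f_0)$ is at least Δ, and

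$$\int\psi(f-f_0)\ge\Delta'-\frac{2M^2}n\ge\frac{\Delta'}2,\qquad\int\psi^2f\le\int\psi^2f'\le(1+2M^2)\Delta'.$$

Consider the test that rejects when $n^{-1}\sum_i\psi(X_i)-\int\psi f_0>\Delta/4$. It depends only on $f^U$. By Bernstein's inequality, its error probabilities under $f_0$ and under $f$ are at most $e^{-cn\Delta}$.

Take the maximum of these tests over all the $f^U$ concerned. For large $H\ge H_1$, both of its error probabilities are at most $e^{-(C_1+1)n\varepsilon^2}$. By step 1 and Fubini's theorem, the expectation in the proposition is at most $C/(n\varepsilon^2)+3e^{-n\varepsilon^2}$. ∎

### 5.2 Proof of the upper bound in Theorem 1

Apply Proposition 1 to a square grid of mesh of order $\varepsilon_n^{1/\alpha}$, with $m=C\varepsilon_n^{-2/\alpha}$. Since $\bar f$ is bounded and $n\varepsilon_n^4\ge1$,

$$\mathbb E_0\mathbb E^\pi\|\bar f-f_0\|^2\le C\varepsilon_n^2+C/(n\varepsilon_n^2)\le C\varepsilon_n^2.\tag{4}$$

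If $z\in\hat G_\lambda\triangle G_\lambda(f_0)$, then $|\bar f(z)-f_0(z)|\ge|f_0(z)-\lambda|$ with posterior probability at least 1/2. Hence

$$\int_{\hat G_\lambda\triangle G_\lambda(f_0)}(f_0-\lambda)^2\le2\,\mathbb E^\pi\|\bar f-f_0\|^2.\tag{5}$$

By (3), the risk is at most $Mt^\kappa+C\varepsilon_n^2/t^2$ for every $t>0$. The choice $t=\varepsilon_n^{2/(\kappa+2)}$ gives the result. This is a quantitative form of the consistency argument of GR. ∎

### 5.3 Proof of Proposition 2

*1. Parameters.* Fix an integer $Q\ge2^{150/\alpha}$. Let $\tau>0$ be small, depending only on $Q$ and $A$, and put $b=\tau^{145}$. Let $k$ be the largest integer such that

$$5Q^{2k}\tau^{-12}\le m.\tag{6}$$

Thus $k\to\infty$ with $m$, and $\varepsilon\le bQ^{-k\alpha}$. For $0\le j\le k$ put

$$\tau_j=2^{j-k}\tau,\qquad t_j=\tau_jQ^{-j},\qquad w_j=\tau_j^{12}Q^{-j},\qquad a_j=\varepsilon\tau_j^{-43}.$$

Start from $\ell_0=1/2$, $W_0=1/(2Q)$ and $T_0=W_0/4$, and define

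$$\ell_{j+1}=W_j-\tfrac72t_j,\qquad W_{j+1}=\frac{\ell_j-4T_j}{Q^2}-2t_j,\qquad T_{j+1}=2t_j=Qt_{j+1}.$$

The numbers $Q^j\ell_j$ and $Q^{j+1}W_j$ start at 1/2. At each step they are exchanged and decreased, and the total decrease is at most $1/(2Q)+10Q^2\sum_j\tau_j$. As $\sum_j\tau_j\le2\tau$, both stay in $[1/4,1/2]$. For small τ we also have $100t_j\le T_j\le W_j/4$.

*2. Combs.* A *comb* of level $j$ has its own orthonormal coordinates $(x,y)$. We drop the index $j$. The comb consists of three rows of points

$$(iw,-w),\quad(iw,0),\quad(iw,W),\qquad i\in\mathbb Z,\ -w\le iw\le\ell+w,$$

together with the point $(T,2t)$, called its *focus*. The point $(iw,0)$ carries the mark $(-1)^ia$ when $0\le iw\le\ell$. All other points carry the mark 0.

There is one comb of level 0, the root. Its origin is $(1/4,1/2)$ and its axes are parallel to those of $E$.

A comb of level $j<k$ has $Q^2$ children. Divide $(4T,\ell)$ into $Q^2$ equal open intervals. An interval $I$ with left endpoint $x_I$ defines a *slot* $I\times(0,W)$, in which we put a comb of level $j+1$ with coordinates

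$$x'=y-\tfrac52t,\qquad y'=x-x_I-t.$$

In its own coordinates and parameters, the slot of a comb is

$$(-\tfrac54T,\ \ell+\tfrac12T)\times(-\tfrac12T,\ W+\tfrac12T).\tag{7}$$

In the coordinates of the root, set $z_*=(-3T_0/8,T_0)$ and $r=T_0/8$, so that $J=[-T_0/2,-T_0/4]$. Place a grid of points with mark 0 in Σ. Its abscissae divide $J$ into $Q^{2k}$ equal parts and include the endpoints. Its ordinates are the multiples of $W_0$.

Let ζ consist of this grid and all the combs. For small τ,

$$\#\zeta\le(2Q+1)(Q^{2k}+1)+\sum_j2Q^{2j}\tau_j^{-12}\le5Q^{2k}\tau^{-12}\le m.$$

By induction on the level, the points of ζ in a slot are those of its comb and of the descendants of that comb. The mutual distances in ζ are thus at least $\min(w_k,2rQ^{-2k})\ge1/m$. Let $g^*(z)$ be the mark of $N_\zeta(z)$.

*3. Proof of (i) and (ii).* Since $Q^\alpha\ge2^{150}$,

$$a_j/w_j^\alpha\le b\tau^{-55}(2^{55}Q^{-\alpha})^{k-j}\le\tau_j^{90},\qquad\text{hence}\qquad a_j^{1/\alpha}\le\tau_j^{90}w_j.\tag{8}$$

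Let Γ be the union of the boundaries of the tiles of ζ, and define

$$g=\operatorname{sgn}(g^*)\min\{|g^*|,\operatorname{dist}(\cdot,\Gamma)^\alpha\}.$$

Then $[g]_\alpha\le2$ and $\|g\|_\infty\le a_0\le\tau_0^{90}\to0$. Because of the three rows, a tile with nonzero mark lies in $[iw-w/2,iw+w/2]\times[-w/2,W/2]$. So $g=0$ on Σ, which proves (i).

A nucleus with nonzero mark is at distance $w_j/2$ from Γ, so (8) gives $g\circ N_\zeta=g^*$. At level $j$ there are at most $Q^j/w_j$ tiles with nonzero mark. Each is convex with perimeter at most $Q^{-j}$, and on it $g=g^*$ except within distance $a_j^{1/\alpha}$ of the boundary. By (8),

$$\|g-g^*\|^2\le\sum_ja_j^2\tau_j^{90}=\varepsilon^2\sum_j\tau_j^4\le\varepsilon^2.$$

For large $k$, the nearest nucleus to a point of Σ belongs to the grid. Indeed, each point of the root is at horizontal distance at least $T_0/5$ from Σ, and its ordinate is within $2t_0\to0$ of that of a grid row. The other combs are at distance at least $4T_0$, while the grid is within $3T_0$.

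The nearest nucleus to a point outside Σ has its abscissa outside the interior of $J$. Hence $\|\rho-\rho\circ N_\zeta\|_\infty\le[\rho]_\alpha Q^{-2k\alpha}$. As $Q^{-2k\alpha}=O(m^{-\alpha})\le\varepsilon$ for large $m$, (ii) is proved.

*4. The pattern near a comb.* Define the *zone* of a comb by

$$Z=\big([-2w,T]\times[0,1.1T]\big)\cup\big([-2w,\ell+2w]\times[0,t]\big).$$

A point $z=(x,y)\in Z$ is within $y+2w$ of the middle row. Its nearest nucleus therefore lies in

$$\big([-1.2T,2.3T]\times[-2w,2.3T]\big)\cup\big([-2t,\ell+2t]\times[-2w,2.3t]\big).$$

This set misses the top row. It also misses the descendants, whose points have $x>4T$ and $y>2.4t$. For $j\ge1$ it lies in the slot (7). For the root, the squared distance from $z$ to the grid is at least $(T/5)^2+y^2>(y+2w)^2$. Finally, the bottom row is farther from $z$ than the middle row.

So $N_\zeta(z)$ is either the focus or a point of the middle row. Put

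$$q(x)=t+\frac{(x-T)^2}{4t}.$$

The squared distance from $z$ to the focus is $y^2+4t(q(x)-y)$. Consequently, on $Z$,

$$g^*(x,y)=\begin{cases}0&\text{if }y>q(x),\\ \text{the mark of the nearest }(iw,0)&\text{if }y<q(x)-w^2/t.\end{cases}\tag{9}$$

The pattern consists of vertical stripes of width $w$ that end on a parabola.

*5. Proof of (iii).* Let $F$ be a Voronoi function on ξ. Call a comb of level $j$ *intact* if

$$\int_Z(F-g^*)^2\le10^{-9}a_j^2\tau_j^{84}Q^{-2j}.$$

Call it *triggered* if $u_\xi(0,T)\le0.9T$ in its own coordinates. The following lemma is proved in the appendix.

**Lemma 1** *Let τ be small enough, and let a comb of level $j$ be intact and triggered. If $j<k$, all its children are triggered. If $j=k$, its slot contains at least $\tau^{-13}/20$ points of ξ.*

Let $F$ be as in (iii), so that $\int_{E\setminus\Sigma}(F-g^*)^2\le4A\varepsilon^2$. The $Q^{2j}$ zones of level $j$ are disjoint and miss Σ. Since $a_j^2\tau_j^{84}=\varepsilon^2\tau_j^{-2}$, the proportion of combs of level $j$ that are not intact is at most $4\cdot10^9A\tau_j^2$. For small τ these proportions sum to at most 1/2. Hence at least half the combs of level $k$ are intact and have only intact ancestors.

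Suppose that ξ meets $B(z_*,2r)$. Then $u_\xi(0,T_0)\le5T_0/8$, so the root is triggered. Lemma 1 and the maximality of $k$ in (6) give

$$\#\xi\ge\frac{Q^{2k}\tau^{-13}}{40}>\frac m{200Q^2\tau}.$$

For small τ this exceeds $Am$, a contradiction. ∎

### 5.4 Proof of the lower bound in Theorem 1 and of Theorem 2

*1. The density.* Put $p=1/\kappa\ge\alpha$ and $\phi(x)=\operatorname{sgn}(x)|x|^p$. Take $z_*$, $r$ and $J$ from Proposition 2. Fix a positive α-Hölder density ρ on $[0,1]$, a point $x'>x_*$ interior to $J$, and $0<r_1<r/8$, such that:

* ρ equals a constant $\rho_\infty<\lambda$ outside $J$, and equals λ only at $x_*$ and $x'$;
* the intervals $I_*$ and $I'$ of radius $2r_1$ about $x_*$ and $x'$ are disjoint and lie in $J$;
* $\rho(x)=\lambda+\phi(x-x_*)$ on $I_*$, and $\rho(x)=\lambda-\phi(x-x')$ on $I'$.

To obtain one, start from $\rho_\infty=\min(\lambda,1)/2$, add a narrow hump with these two crossings, and raise it between $I_*$ and $I'$ until the mass is 1. Fix also a Lipschitz function $\chi_0$ with integral 1, supported between $I_*$ and $I'$.

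Let $A\ge1$, to be chosen in step 2. Take $b$, $g$ and ζ from Proposition 2 with $m=(b^2n/\log n)^{1/(1+\alpha)}$. Then $\varepsilon^2=m\log n/n\asymp\varepsilon_n^2$.

Let $0<\delta\le h\le r_1$ satisfy

$$\delta^{2p+1}h=\varepsilon^2,\tag{10}$$

so that $\delta\to0$. With $\chi(s)=\min\{1,(2-|s|)_+\}$, define

$$\omega(x,y)=\delta\,\chi\Big(\frac{x-x_*}{2\delta}\Big)\chi\Big(\frac{y-y_*}h\Big),$$

$$f_0(x,y)=\rho(x-\omega(x,y))+g(x,y)-\nu\chi_0(x),\qquad f_1=\rho+g-\nu\chi_0.$$

Here ν is chosen so that $\int f_0=1$, and $\nu\to0$. The contour of $f_0$ is that of $f_1$ with a dent of depth δ near $z_*$.

The function ω has a bounded Lipschitz constant, and $x\mapsto x-\omega(x,y)$ has slope in $[1/2,3/2]$. For large $n$, $|f_0-\lambda|$ is bounded away from zero when $x\notin I_*\cup I'$. On these two intervals, $f_0-\lambda$ equals $\phi(x-\omega-x_*)$ and $-\phi(x-x')$ respectively. It follows that $f_0\in\mathcal F(\alpha,\kappa,M_0)$ for large $n$, with $M_0$ depending only on α, κ and λ. If $p=\alpha$, moving horizontally shows that also $f_0\in\mathcal R(\alpha,M_0)$. From now on $M=M_0$.

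*2. The posterior leaves a disc empty.* By (10), $\|f_0-f_1\|\le C\varepsilon$. Part (iii) of Proposition 2, applied to $g\circ N_\zeta$, shows that ζ misses the support of ω. Hence $f_0\circ N_\zeta=f_1\circ N_\zeta$, and part (ii) gives

$$\|f_0-f_0\circ N_\zeta\|\le C_0\varepsilon$$

for large $n$, with $C_0\ge1$ independent of $A$ and $h$.

Apply Proposition 1 with $C_0^2m$ in place of $m$. Its constant $H$ does not depend on $A$ or $h$ either, so we may choose $A=HC_0^2$. The event

$$\Omega=\{K\le Am,\ \|\bar f-f_0\|^2\le A\varepsilon^2\}$$

then satisfies $\mathbb E_0\pi(\Omega\mid X^{(n)})\to1$. Outside Σ we have $f_0=\rho_\infty+g$. Part (iii), applied to $\bar f-\rho_\infty$, shows that on Ω there is no nucleus in $B(z_*,2r)$.

*3. The dent is missed.* Let

$$R=z_*+[\delta/4,\delta/2]\times[-h/2,h/2],\qquad Y=\{z\in R:f(z)<\lambda\}.$$

On $R$ we have $f_0\le\lambda-(\delta/2)^p$, and every point of $R$ is at distance at least $\delta/2$ from $G_\lambda(f_0)$. We claim that on Ω

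$$\mu(Y)\le C_3h\,\mu(R),\tag{11}$$

with $C_3$ independent of $h$.

On $R$ we have $u_\xi\ge2r_1$. So for $0\le s\le r_1$ the map $S_s$ is defined almost everywhere on $R$, with Jacobian at least 1/2. Its image lies in $I_*\times[0,1]$, where $f_1=\lambda+\phi(x-x_*)$.

Let $z\in Y$ have abscissa $x_*+x_0$, and let β be the first coordinate of $r_1v(z)$. Then

$$\int_0^{r_1}(f_1-\bar f)^2(S_sz)\,ds=r_1\int_0^1\big(\phi(x_0+s\beta)+\lambda-f(z)\big)^2ds\ge c\delta^{2p}.\tag{12}$$

To check the inequality, consider two cases.

* If $|\beta|\le\delta$, the last integrand is at least $(\delta/8)^{2p}$ for $s\le1/8$.
* If $|\beta|>\delta$, the last integral is at least $|\beta|^{2p}$ times the variance of $\phi(x_0/\beta+s)$ for $s$ uniform on $[0,1]$. This variance is a positive continuous function of $x_0/\beta\in[-1/2,1/2]$.

Since $R\subset B(z_*,h)$, a point $z'$ can belong to $S_s(R)$ only if $s$ is within $h$ of $|z'-z_*|$. Integrating (12) over $Y$ and changing variables gives

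$$c\delta^{2p}\mu(Y)\le4h\|f_1-\bar f\|^2\le Ch\varepsilon^2=4Ch\,\delta^{2p}\mu(R).$$

This proves (11). By the definition of $\hat G_\lambda$ we have $\mu(R\setminus\hat G_\lambda)\le2\mathbb E^\pi\mu(Y)$, and therefore

$$\mathbb E_0\,\mu(R\setminus\hat G_\lambda)\le(2C_3h+o(1))\,\mu(R).\tag{13}$$

*4. Conclusion.* For Theorem 1, take $h=\min\{r_1,1/(8C_3)\}$. By (10), $\delta\asymp\varepsilon_n^{2\kappa/(\kappa+2)}$. Since $R$ is disjoint from $G_\lambda(f_0)$, (13) shows that the risk is at least $\mu(R)/2=h\delta/8$ for large $n$.

For Theorem 2, take $p=\alpha$ and $h=\delta=\varepsilon^{1/(\alpha+1)}\asymp\delta_n$. By (13), $\hat G_\lambda$ meets $R$ with probability tending to one, and then $d_H(\hat G_\lambda,G_\lambda(f_0))\ge\delta/2$. By (11), on Ω the set $R\setminus Y$ has positive measure for large $n$, and $f-f_0\ge(\delta/2)^\alpha$ there. ∎

## 6 Appendix: Proof of Lemma 1

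We first show that the segment joining a point to its nucleus cannot cross a well approximated pattern.

**Lemma 2** *Let $F$ be a Voronoi function on ξ in a square of any size. Let $z'$ lie on the segment from $z$ to one of its nearest nuclei, with $|z-z'|\le1$. Suppose that $B(z,4\eta)$ and $B(z',4\eta)$ lie in the square, and that a function $g^*$ is constant on each of them, with values differing by at least $a>0$. Then*

$$\int_{B(z,4\eta)\cup B(z',4\eta)}(F-g^*)^2\ge a^2\eta^7/50.$$

*Proof.* Write the nucleus as $z+uv$ with $|v|=1$. The discs are disjoint, so $8\eta\le|z-z'|\le\min(u,1)$. Put $\eta'=\eta^3/8$ and $D=B(z+\eta v,\eta')$.

Let $z_1\in D$ have nearest nucleus $z_1+u'v'$, with $|v'|=1$. Since $u_\xi(z+\eta v)=u-\eta$, we have $|u'-(u-\eta)|\le\eta'$, and in particular $u'\ge u/2$. This nucleus is at distance at least $u$ from $z$, so $|u'v'+\eta v|\ge u-\eta'$. Hence

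$$u'\eta|v-v'|^2=(u'+\eta)^2-|u'v'+\eta v|^2\le(u+\eta')^2-(u-\eta')^2=4u\eta',$$

which gives $|v-v'|\le\eta$.

Take $s=|z-z'|-3\eta$. Then $u'\ge s+\eta$, so $S_s$ has Jacobian at least $\eta/(s+\eta)\ge\eta$ on $D$. Also $|S_s(z_1)-z'|\le\eta'+3\eta<4\eta$. Since $F(S_sz_1)=F(z_1)$,

$$(F-g^*)^2(z_1)+(F-g^*)^2(S_sz_1)\ge a^2/2.$$

Integration over $D$ gives the lower bound $\eta a^2\mu(D)/2\ge a^2\eta^7/50$. ∎

Now consider an intact and triggered comb of level $j$. Multiply all lengths by $Q^j$, write $u=u_\xi$, and put $\sigma=\tau_j^3$. Then

$$t=\tau_j,\qquad\sigma=t^3,\qquad w=t^{12},\qquad100t\le T\le\ell/4\le1/8.$$

Terms $o(\cdot)$ refer to $\tau\to0$ and are uniform over combs. The function $u$ is 1-Lipschitz, and $u\le2$ on $Z$ because the comb is triggered. The function $q$ has Lipschitz constant at most $1/t$ on $[-2w,\ell+2w]$, so it varies by $o(\sigma)$ over distances $O(w)$.

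Since the comb is intact, Lemma 2 with $\eta=w/10$ gives the following.

**(N)** *Let $z'$ lie on the segment from $z$ to a nearest nucleus, and suppose that $B(z,0.4w)$ and $B(z',0.4w)$ lie in $Z$. Then $g^*$ cannot be constant on both discs with values differing by at least $a$.*

*1. The distance to ξ is almost constant across the stripes.* Call $z=(iw,y)$ *admissible* if $0\le iw\le\ell$ and the rectangle $z+[-2w,2w]\times[-2\sigma,2\sigma]$ lies in $Z$ and on or below the graph of $q$. Write a nearest nucleus of such a point as $z+u(z)v$, with $v=(v_1,v_2)$ a unit vector. Then

$$|v_1|\min\{u(z),\sigma\}\le w.\tag{14}$$

Otherwise the segment to the nucleus would meet one of the lines $x=(i\pm1)w$ within distance σ of $z$. By (9), the discs of radius $0.4w$ about $z$ and the meeting point would lie in adjacent stripes, contrary to (N).

By (14), $u(z)|v_1|\le2w/\sigma$. Using the same nucleus for the two adjacent points gives

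$$u(z\pm(w,0))^2\le u(z)^2+5w^2/\sigma.$$

Along a horizontal run of consecutive admissible points, $u^2$ therefore varies by at most $3w/\sigma=3t^9$. Thus

$$u\text{ varies by at most }2t^{9/2}=o(\sigma)\text{ along such a run.}\tag{15}$$

*2. The parabola forces the distance to decrease.* Put $U(y)=u(0,y)$. We prove that

$$U(y-\sigma)\le\max\{U(y)-0.99\sigma,\ 7\sigma\}\qquad\text{for }t\le y\le T.\tag{16}$$

This is clear if $U(y)<6\sigma$, so suppose that $U(y)\ge6\sigma$.

Let $x$ be the largest multiple of $w$ in $[0,T]$ with $q(x)\ge y+3\sigma$. The function $q$ decreases on $[-2w,T]$, with $q(T/2)>6T$ and $q(T)=t$. Hence

$$T/2-w\le x\le T-t^2,\qquad q(x)=y+3\sigma+o(\sigma).$$

All the points $(iw,y)$ and $(iw,y-\sigma)$ with $0\le iw\le x$ are admissible. At $z=(x,y)$, (15) gives $u(z)\ge5\sigma$, and then (14) gives $|v_1|\le w/\sigma$.

Suppose that $v_2>0$. The point $z'=z+5\sigma v$ lies on the segment to the nucleus. Its abscissa is within $5w$ of $x$, and its ordinate is $y+5\sigma-o(\sigma)$. So $B(z',0.4w)$ lies in $Z$ above the parabola, where $g^*=0$. On $B(z,0.4w)$, $g^*$ is constant and equal to $a$ or $-a$. This contradicts (N).

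Therefore $v=(0,-1)+O(w/\sigma)$, and

$$u(x,y-\sigma)\le u(z+\sigma v)+O(w)=u(z)-\sigma+O(w).$$

Applying (15) at the heights $y$ and $y-\sigma$ yields (16).

Now iterate (16), starting from $U(T)\le0.9T$. For $y=T-i\sigma\ge t-\sigma$ we obtain

$$U(y)\le\max\{0.9T-0.99(T-y),\ 7\sigma\}.$$

The right-hand side equals $7\sigma$ when $y\le T/11$, and $T/11>9t$. Since $U$ is 1-Lipschitz,

$$U(y)\le9\sigma\qquad\text{for }t-2\sigma\le y\le2t.\tag{17}$$

*3. The children are triggered.* All the points $(iw,t-2\sigma)$ with $0\le iw\le\ell$ are admissible. By (15) and (17), $u\le10\sigma$ at these points. Hence $u(x,t)\le13\sigma$ for $0\le x\le\ell$.

For a child, with parameter $T'=2t$, the point with child coordinates $(0,T')$ has parent coordinates $(x_I+3t,5t/2)$. There

$$u\le1.5t+13\sigma\le1.8t=0.9T'.$$

*4. Counting the nuclei.* Let $j=k$, so that $t=\tau$. Consider the points $(30iw,\ t+30l\sigma)$, for integers $i,l\ge0$ with $30iw\le T/2$ and $30l\sigma\le t$. Each is joined to the line $x=0$ by a run of admissible points, so $u\le10\sigma$ there by (15) and (17).

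By (14), a nearest nucleus of such a point differs from it by at most $10w$ horizontally, and it differs by at most $10\sigma$ vertically. These nuclei are therefore distinct, and they lie in the slot (7). Their number is at least

$$\frac T{60w}\cdot\frac t{30\sigma}\ge\frac{t^2}{18w\sigma}=\frac{\tau^{-13}}{18}.$$

This proves Lemma 1. ∎

## References

Aloupis, G., Pérez-Rosés, H., Pineda-Villavicencio, G., Taslakian, P. and Trinchet, D. (2013) Fitting Voronoi diagrams to planar tesselations. arXiv:1308.5550.

Bishop, C.J. (2016) Nonobtuse triangulations of PSLGs. *Discrete Comput. Geom.*, **56**, 43–92.

Bodin, T. and Sambridge, M. (2009) Seismic tomography with the reversible jump algorithm. *Geophys. J. Int.*, **178**, 1411–1436.

Gayraud, G. and Rousseau, J. (GR) Nonparametric Bayesian estimation of level sets. Working paper, CREST.

Gayraud, G. and Rousseau, J. (2005) Rates of convergence for a Bayesian level set estimation. *Scand. J. Statist.*, **32**, 639–660.

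Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000) Convergence rates of posterior distributions. *Ann. Statist.*, **28**, 500–531.

Green, P.J. (1995) Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika*, **82**, 711–732.

Hartigan, J.A. (1975) *Clustering Algorithms.* New York: Wiley.

Heikkinen, J. and Arjas, E. (1998) Non-parametric Bayesian estimation of a spatial Poisson intensity. *Scand. J. Statist.*, **25**, 435–450.

Li, W. and Ghosal, S. (2021) Posterior contraction and credible regions for level sets. *Electron. J. Statist.*, **15**, doi:10.1214/21-EJS1846.

Pyeon, S., Lim, S. and Jeong, S. (2026) Bayesian triangulation splines: spatial adaptation on irregular domains. arXiv:2606.12296.

Rigollet, P. and Vert, R. (2009) Optimal rates for plug-in estimators of density level sets. *Bernoulli*, **15**, 1154–1178.

Ročková, V. and Rousseau, J. (2021) Ideal Bayesian spatial adaptation. arXiv:2105.12793.

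Singh, A., Scott, C. and Nowak, R. (2009) Adaptive Hausdorff estimation of density level sets. *Ann. Statist.*, **37**, 2760–2782.

Tsybakov, A.B. (1997) On nonparametric estimation of density level sets. *Ann. Statist.*, **25**, 948–969.
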